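# Fundamental Limits of Invariance to Many Attributes: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invariant representation should preserve a target while hiding protected attributes from every predictor. Zhao et al. (2022) gave a lower bound on the accuracy this costs in regression and showed that Gaussian features attain it. We ask how large the cost can be in general. Let $\mathcal E_m$ be the largest mean squared error that exact protection of $m$ real attributes can force. The attributes may be nonlinear, noisy and unobserved by the encoder. We prove that $\mathcal E_m\le Cm\,\mathcal E_1$, with a universal constant $C$, for every distribution with a finite second moment on every separable metric space. The root mean squared error therefore grows at most like $\sqrt m$, and this rate is optimal. For targets with independent, identically distributed components, the cost is dimension-free exactly when a Poincaré inequality holds. For log-concave targets it is comparable to the sum of the $m$ largest covariance eigenvalues. These results follow from a new theorem on random convex functions on $\mathbb R^m$. If every quadratically penalized minimum has variance at most $\beta$, then exchanging minimum and expectation costs at most $\pi\sqrt{2m\beta}$.

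## 1 Introduction

In fairness, privacy and concept erasure, one looks for a representation $Z=g(X)$ that predicts a target $Y$ well and is useless for predicting an attribute $A$. Zhao et al. (2022) studied which pairs of accuracy and invariance can be achieved. Their Theorem 5.1 shows that, under squared loss, perfect invariance costs at least the variance of $Y$ explained linearly by $A$. In their Section 5.4 they show that this cost is attained for Gaussian features, and they conjecture that achievability extends to other distributions.

This leaves open how much accuracy can be *guaranteed*. The question matters most when $Y$ is high-dimensional, for example an embedding shared by many tasks, and when several attributes must be removed together. Against linear adversaries, $m$ attributes can be removed by deleting $m$ directions. Against arbitrary adversaries, every value of $Z$ must satisfy $m$ constraints exactly, and the attributes may be highly irregular functions of the data.

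We show that these constraints cannot interact badly. For every distribution, the worst $m$ attributes cost only $O(m)$ times as much as the worst single attribute.

### 1.1 Our Contributions

- We prove that $\mathcal E_m\le Cm\,\mathcal E_1$ for every distribution on every separable metric space (Theorem 3.1). There is no logarithmic factor and no dependence on the dimension of the data. The attributes need only be integrable.
- We prove that $\mathcal E_m\le 8\pi^2mC_P$, where $C_P$ is the Poincaré constant of the target, with a converse for product distributions (Theorem 3.2). For log-concave targets, this determines the worst-case frontier up to a universal factor (Corollary 3.1).
- We prove a square-root law for random convex functions that assumes only variance bounds (Theorem 4.1). The proof penalizes the principal angles between a decision rule and independent Gaussian noise.

The results are population-level statements about the worst attributes for a given target. All proofs are in the appendices.

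### 1.2 Related Work

Besides Zhao et al. (2022), the closest work in representation learning either restricts the adversary or lets the encoder observe the attribute. Belrose et al. (2023) find the optimal affine eraser against linear adversaries, and Sadeghi et al. (2022) characterize the tradeoff for kernel encoders. When the attribute is observed, the cost of independence is a Wasserstein barycenter problem (Xu and Strohmer, 2023). Akbari et al. (2025) measure the cost of nonlinear protection empirically. Under cross-entropy loss, the strong functional representation lemma bounds the cost for all observed attributes (Li and El Gamal, 2018; Li, 2026); see also Basu Roy Chowdhury et al. (2025).

Closest mathematically is the localization method. It decomposes a log-concave measure into pieces of dimension at most $m$ that preserve $m$ prescribed averages (Lovász and Simonovits, 1993; Fradelizi and Guédon, 2006). Its quantitative use depends on convexity or curvature being inherited by the pieces. Klartag (2017) extended the one-constraint case to manifolds and proposed a version with several constraints, whose mass balance property was disproved by Ciosmak (2021). Our decomposition controls the radius of the pieces instead of their dimension, and needs neither convexity nor curvature. To our knowledge, no bound linear in $m$ was known even under a Poincaré inequality.

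Several ingredients have precedents. Lemma 4.1 uses the duality behind vector quantile regression (Carlier et al., 2016). Lemma 4.2 combines the standard extraction of an expander with a vertex Cheeger inequality in the style of Bobkov et al. (2000). Minimizers with a quadratic regularizer and a random linear term appear in objective perturbation (Chaudhuri et al., 2011). The two-sided Hessian bound in Appendix A resembles the one given by the Lewy rotation in Yuan (2002). We believe the angle penalty and the resulting rank bound are new.

## 2 Preliminaries

Let $X$ be the input. The target $Y=f_Y^*(X)$ takes values in a separable metric space $(\mathcal Y,d)$. It has law $\mu$, and $\mathbb E\,d(Y,y_0)^2<\infty$ for some $y_0$. The attribute $A\in\mathbb R^m$ is any integrable random vector, not necessarily a function of $X$. For vectors, $\operatorname{Var}$ is the trace of the covariance. The letters $C,C',c_0$ denote positive universal constants.

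A *representation* is a randomized function of $X$ alone. It is *invariant* if $\mathbb E[A\mid Z]=\mathbb EA$. For square-integrable $A$, this is the constraint $\operatorname{Var}\mathbb E[A\mid Z]=0$ of Zhao et al. (2022). Functions of invariant representations are invariant, so we merge the encoder with the downstream predictor and take $Z\in\mathcal Y$.

**Definition 2.1.** The price of invariance and its worst case are
$$\operatorname{Price}(Y,A)=\inf_{Z\text{ invariant}}\mathbb E\,d(Y,Z)^2,\qquad \mathcal E_m(\mu)=\sup\operatorname{Price}(Y,A).$$
The supremum is over all $(X,Y,A)$ as above with $Y\sim\mu$ and $A\in\mathbb R^m$.

For $\mathcal Y=\mathbb R^n$, the price is $\operatorname{Var}(Y)-E_Y^*$, where $E_Y^*$ is the supremum of $\operatorname{Var}\mathbb E[Y\mid Z]$ over invariant $Z$. A noisy Euclidean target is handled by replacing it with $\mathbb E[Y\mid X]$. The price is then the excess over the Bayes risk.

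We use three classical parameters of $\mu$.

1. The *separation distance* $\operatorname{sep}(\mu)$ is the supremum of the distances between two Borel sets of measure at least $1/4$ (Gromov, 1999).
2. The *spread constant* $\sigma^2(\mu)$ is the supremum of $\operatorname{Var}f(Y)$ over 1-Lipschitz $f:\mathcal Y\to\mathbb R$ (Alon et al., 1998).
3. The *Poincaré constant* $C_P(\mu)\in[0,\infty]$ is the least number such that $\operatorname{Var}_\mu f\le C_P\,\mathbb E_\mu|\nabla f|^2$ for all locally Lipschitz $f$. Here $|\nabla f|(y)=\limsup_{y'\to y}|f(y')-f(y)|/d(y,y')$, taken to be zero at isolated points.

### 2.1 Motivating Examples

**Example 2.1 (Concept erasure).** Let $Y=X$ be an embedding and let $A$ list $m$ concept scores. The price is the least distortion after which no probe predicts any score better than a constant does.

**Example 2.2 (Fairness without group labels).** Let $G\in\{0,\dots,m\}$ be an unobserved group and put $A_j=\mathbf 1\{G=j\}$ for $1\le j\le m$. Then $Z$ is invariant if and only if $I(G;Z)=0$. This mix of a continuous target and a discrete attribute is raised in the conclusion of Zhao et al. (2022).

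**Example 2.3 (Other adversarial losses).** Suppose the adversary's loss $\ell(G,t)$ is convex and differentiable in $t\in\mathbb R^m$, and $\mathbb E\nabla_t\ell(G,t^*)=0$. Invariance to $A=\nabla_t\ell(G,t^*)$ makes the constant prediction $t^*$ optimal given $Z$.

**Example 2.4 (Localization).** If $A=a(Y)$, the conditional laws of $Y$ given $Z$ decompose $\mu$ into pieces on which $a$ has the same mean. Their average squared radius about $Z$ is $\mathbb E\,d(Y,Z)^2$.

## 3 Accuracy under Many Invariance Constraints

The prices of individual attributes do not control their joint price.

**Example 3.1.** Let $X=(Y,N)$ be standard Gaussian in $\mathbb R^2$, with $A_1=N$ and $A_2=N+\varepsilon Y$ for some $\varepsilon>0$. Protecting $A_1$ is free. Protecting $A_2$ costs at most $\varepsilon^2$, using $Z=Y-\varepsilon N$. Protecting both forces $\mathbb E[Y\mid Z]=0$ and costs $1$.

We therefore compare worst cases. Lipschitz attributes give a simple lower bound.

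**Lemma 3.1.** *If $f:\mathcal Y\to\mathbb R^m$ is 1-Lipschitz and $A=f(Y)$, then every representation satisfies*
$$\mathbb E\,d(Y,Z)^2\ge\operatorname{Var}(A)-\operatorname{Var}\mathbb E[A\mid Z].$$
*Moreover, $\operatorname{sep}(\mu)^2/8\le\sigma^2(\mu)\le\mathcal E_1(\mu)$.*

### 3.1 A Bound for Every Distribution

**Theorem 3.1.** *For every $(\mathcal Y,d,\mu)$ and every $m\ge1$,*
$$\mathcal E_m(\mu)\ \le\ 3\sigma^2(\mu)+Cm\operatorname{sep}(\mu)^2\ \le\ C'm\,\mathcal E_1(\mu).$$

The first inequality shows that the tails of $\mu$ are paid for only once. Each additional attribute is charged only for the distance between sets of constant probability.

Removing the attributes one at a time does not prove this. Each step changes the distribution, which may destroy its concentration. Even if it did not, the triangle inequality would give a squared error of order $m^2$.

### 3.2 When Is Invariance Dimension-Free?

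**Theorem 3.2.** *For every $(\mathcal Y,d,\mu)$,*
$$\mathcal E_m(\mu)\le8\pi^2m\,C_P(\mu).$$
*If $\mu$ has a density on $\mathbb R^n$, then, with Euclidean distance on the products,*
$$m\,C_P(\mu)\ \le\ \sup_{N\ge1}\mathcal E_m(\mu^{\otimes N})\ \le\ 8\pi^2m\,C_P(\mu).$$

Thus the price stays bounded as independent components are added exactly when $C_P(\mu)<\infty$. In that case the total variance grows linearly in $N$, so the fraction lost is $O(m/N)$.

### 3.3 Application: The Worst-Case Frontier for Log-Concave Targets

For $t\in[0,1]$, define $\mathcal E_m(\mu;t)$ as in Definition 2.1, with $A$ square-integrable and with the relaxed constraint $\operatorname{Var}\mathbb E[A\mid Z]\le t\operatorname{Var}(A)$.

We use the recently proved Kannan–Lovász–Simonovits (KLS) conjecture: every isotropic log-concave measure has $C_P\le C$ (Bizeul et al., 2026, Theorem 1.1). Only the following corollary depends on it.

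**Corollary 3.1.** *Let $\mu$ be log-concave on $\mathbb R^n$, and let $\Lambda_m$ be the sum of its $m\le n$ largest covariance eigenvalues. Then*
$$(1-t)\Lambda_m\le\mathcal E_m(\mu;t)\le C(1-t)\Lambda_m .$$

At $t=0$, the left side is the largest value that the linear lower bound of Zhao et al. (2022) can take. Their bound therefore has the correct worst-case order for every log-concave target. Arbitrary attributes and arbitrary adversaries cost only a constant factor more than deleting the top $m$ principal components.

### 3.4 Is Linear Growth Necessary?

**Proposition 3.1.** *Let $m\le n$.*

*(a) If $X=Y\sim\mathcal N(0,I_n)$, then $\mathcal E_1\le8\pi^2$ and $\mathcal E_m\ge m$. There is also an unobserved group $G\in\{0,\dots,m\}$ such that every representation independent of $G$ has error at least $c_0m$.*

*(b) If $Y$ is uniform on $\{0,1\}^n$ with the Hamming distance, then $c_0mn\le\mathcal E_m\le Cmn$. However, $\operatorname{Var}f(Y)\le n/4$ for every 1-Lipschitz map $f$ into a Euclidean space of any dimension.*

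In (a), an encoder that observed $G$ would pay at most $2\log(m+1)$, by the transport inequality of Talagrand (1996). Not observing the group thus raises the cost from logarithmic to linear in $m$.

Part (b) concerns $n$ binary labels, of which invariance can force about $\sqrt{mn}$ to be wrong. There Theorem 3.1 is sharp, while the variance bound of Lemma 3.1 misses the entire factor $m$.

## 4 Random Convex Functions

### 4.1 From Invariance to Exchanging Minimum and Expectation

For a finite nonempty $S\subset\mathcal Y$ and a map $b:S\to\mathbb R^m$, let $K_b=\operatorname{conv}b(S)$. For $c\in K_b$, define
$$F_b(y,c)=\min\Big\{\sum_{z\in S}p_z\,d(y,z)^2\ :\ p\text{ a probability vector},\ \sum_{z\in S}p_z\,b(z)=c\Big\}.$$

**Lemma 4.1.** *The function $F_b$ is jointly continuous and convex in $c$. Its square root is 1-Lipschitz in $y$, and $\min_cF_b(y,c)=d(y,S)^2$. For every $S$,*
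$$\mathcal E_m(\mu)\le\sup_{b:S\to\mathbb R^m}\ \min_{c\in K_b}\mathbb E\,F_b(Y,c).$$

Enlarging $S$ makes $\mathbb E\min_cF_b(Y,c)$ arbitrarily small. It remains to bound the cost of choosing $c$ before seeing $Y$.

### 4.2 The Square-Root Law

Let $K\subset\mathbb R^m$ be nonempty, compact and convex. Let $\Phi(c)=\Phi(\omega,c)$ be measurable in $\omega$, and convex and continuous in $c\in K$, with $\mathbb E\sup_K|\Phi|<\infty$.

A *penalty* is a deterministic function $q$ of the following form. For some affine subspace $L$ meeting $K$, it is a convex polynomial of degree at most two on $L$, and it is $+\infty$ off $L$.

**Theorem 4.1.** *Let $\alpha,\beta\ge0$. Suppose that*
$$\operatorname{Var}\Big(\min_{c\in K}\{\Phi(c)+q(c)\}\Big)\le\alpha\,\mathbb E\Phi(c_q)+\beta\tag{1}$$
*for every penalty $q$ whose minimizer $c_q(\omega)$ is almost surely unique. Put $s=\min_K\mathbb E\Phi$. Then*
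$$s-\mathbb E\min_K\Phi\le\pi\sqrt{2m(\alpha s+\beta)} .$$

As a sanity check, let $\Phi(c)=\langle\omega,c\rangle$ on the unit ball, with $\omega$ standard Gaussian. Every penalized minimum is 1-Lipschitz in $\omega$, so (1) holds with $\alpha=0$ and $\beta=1$. The gap is $\mathbb E|\omega|\sim\sqrt m$, so the theorem is sharp up to the factor $\pi\sqrt2$.

A union bound over a net of $K$ would need Gaussian tails to reach this rate, and (1) controls only variances. Instead we let the decision $U\in K$ depend on $\omega$ and on independent Gaussian noise $\xi$, and minimize
$$J_\lambda(U)=\mathbb E\Phi(U)+\lambda\,\Theta(U).$$
Here $\Theta(U)$ is the sum of the principal angles in $L^2$ between the centered coordinates of $U$ and the coordinates of $\xi$. The main step shows that the covariance of a minimizer has rank at most $2(\alpha s+\beta)/\lambda^2$. As $\lambda$ increases, the minimizer is confined to affine subspaces of smaller dimension, until it is constant. Each angle is at most $\pi/2$, so the total cost of this passage is bounded.

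### 4.3 From Separation to a Variance Bound

A Poincaré inequality gives (1) for $F_b$ directly. For a general measure, we first pass to a large subset.

**Lemma 4.2.** *For every $r>\operatorname{sep}(\mu)$ there is a Borel set $M$ with $\mu(M)\ge11/16$ such that $\nu=\mu(\cdot\mid M)$ has the following property. Suppose $f:M\to\mathbb R$ and $D:M\to[0,\infty]$ are measurable and*
$$f(y')\le f(y)+D(y)\quad\text{whenever }y,y'\in M\text{ and }d(y,y')<r .$$
*Then $\operatorname{Var}_\nu f\le162\,\mathbb E_\nu D^2$.*

## 5 Conclusion

For every target distribution, the worst-case squared error of exact invariance grows at most linearly in the number of attributes. The cost per attribute is governed by the concentration of the target. This gives an achievability counterpart to the lower bounds of Zhao et al. (2022), and it matches their worst-case order for all log-concave targets.

We have not determined the frontier for a particular attribute or the best constants. Our argument also gives no efficient way to learn the encoder from samples. Finding conditions under which this is possible is a natural next step.

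## References

R. Akbari, M. Afshari and V. N. Boddeti. Obliviator reveals the cost of nonlinear guardedness in concept erasure. *NeurIPS*, 2025.

N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8, 1998.

S. Basu Roy Chowdhury et al. Fundamental limits of perfect concept erasure. *AISTATS*, 2025.

N. Belrose et al. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

S. Bobkov, C. Houdré and P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. *Combinatorica* 20, 2000.

G. Carlier, V. Chernozhukov and A. Galichon. Vector quantile regression: an optimal transport approach. *Ann. Statist.* 44, 2016.

K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR* 12, 2011.

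K. Ciosmak. Optimal transport of vector measures. *Calc. Var. PDE* 60, 2021.

M. Fradelizi and O. Guédon. A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.* 204, 2006.

N. Gozlan, C. Roberto and P.-M. Samson. From dimension free concentration to the Poincaré inequality. *Calc. Var. PDE* 52, 2015.

M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249, 2017.

C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms* 4, 1993.

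B. Sadeghi, S. Dehdashtian and V. N. Boddeti. On characterizing the trade-off in invariant representation learning. *TMLR*, 2022.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

S. Xu and T. Strohmer. Fair data representation for machine learning at the Pareto frontier. *JMLR* 24, 2023.

Y. Yuan. A Bernstein problem for special Lagrangian equations. *Invent. Math.* 150, 2002.

H. Zhao, C. Dan, B. Aragam, T. S. Jaakkola, G. J. Gordon and P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. *JMLR* 23, 2022. arXiv:2012.10713.

## Appendix A. Proof of Theorem 4.1

Write $\tau^2=\alpha s+\beta$. This is nonnegative, by (1) with $L$ a single minimizer of $\mathbb E\Phi$.

### A.1 The Angle Penalty

Let $\xi\sim\mathcal N(0,I_m)$ be independent of $\omega$. We work in $L^2$ of the product space and let $\mathcal G$ be the span of $\xi_1,\dots,\xi_m$.

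For a bounded random vector $U$, let $\mathcal S(U)$ be the span of its centered coordinates. Its dimension is $k=\operatorname{rank}\operatorname{Cov}U$, which is at most $m$ in all uses below. Restrict the orthogonal projection onto $\mathcal G^\perp$ to $\mathcal S(U)$, and write its singular values as $\sin\theta_1,\dots,\sin\theta_k$ with $\theta_i\in[0,\pi/2]$. Define $\Theta(U)=\sum_i\theta_i$. We use three facts.

**(F1)** We have $0\le\Theta(U)\le\pi k/2$. Every $\theta_i$ is positive, because the nonzero elements of $\mathcal G$ are unbounded.

**(F2)** For a linear map $P$, we have $\Theta(PU)\le\Theta(U)$. Indeed $\mathcal S(PU)\subset\mathcal S(U)$, and restricting an operator does not increase its $j$-th largest singular value.

**(F3)** If $U\in\mathbb R^k$ has invertible covariance, the numbers $\cos\theta_i$ are the singular values of the $k\times m$ matrix $B(U)=\operatorname{Cov}(U)^{-1/2}\,\mathbb E[U\xi^\top]$. Moreover,
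$$\Theta(U)\le\sum_{i=1}^k\arccos B(U)_{ii}.$$
This holds because the absolute diagonal entries of a matrix are weakly majorized by its singular values, and $\arcsin=\pi/2-\arccos$ is increasing and is convex on $[0,1]$.

Let $\mathcal U$ be the set of $K$-valued random vectors $U(\omega,\xi)$.

**Lemma A.1.** *For every $\lambda\ge0$, $J_\lambda$ has a minimizer on $\mathcal U$.*

*Proof.* The set $\mathcal U$ is closed, bounded and convex in $L^2$. Hence some minimizing sequence $U_j$ converges weakly to a point $U\in\mathcal U$. The map $U\mapsto\mathbb E\Phi(U)$ is convex, and it is norm continuous by dominated convergence. It is therefore weakly lower semicontinuous.

It remains to show that $\Theta(U)\le\liminf\Theta(U_j)$ along a subsequence. This is trivial if $U$ is constant. Otherwise let $k=\operatorname{rank}\operatorname{Cov}U$ and choose $P$ with $\operatorname{Cov}(PU)=I_k$, so that $\mathcal S(PU)=\mathcal S(U)$.

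Pass to a subsequence along which $\operatorname{Cov}(PU_j)\to\Sigma$. Variance is weakly lower semicontinuous, so $\Sigma\succeq I_k$. Then $B(PU_j)\to\Sigma^{-1/2}B(PU)$, whose singular values are at most those of $B(PU)$. By (F2) and (F3),
$$\liminf\Theta(U_j)\ge\lim\Theta(PU_j)\ge\Theta(U).\qquad\blacksquare$$

### A.2 The Rank of a Minimizer

**Lemma A.2.** *If $\lambda>0$ and $U$ minimizes $J_\lambda$, then $k=\operatorname{rank}\operatorname{Cov}U$ satisfies $k\le2\tau^2/\lambda^2$.*

*Proof.* Assume $k\ge1$. Comparison with the best constant gives
$$\mathbb E\Phi(U)\le s.\tag{2}$$
The vector $U$ lies almost surely in an affine subspace $L$ of dimension $k$. By the singular value decomposition, we can choose affine coordinates on $L$ and rotate $\xi$ so that
$$\mathbb EU=0,\qquad\operatorname{Cov}U=I_k,\qquad\mathbb E[U_i\xi_j]=\delta_{ij}\cos\theta_i.\tag{3}$$
We regard $K_0=K\cap L$ as a subset of $\mathbb R^k$.

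**Step 1: first variation.** Take $U'\in\mathcal U$ with values in $K_0$. Put $\Delta=U'-U$ and $U^t=U+t\Delta$. By (3),
$$\frac{d}{dt}\Big|_{t=0}B(U^t)_{ii}=\mathbb E[\Delta_i\xi_i]-\cos\theta_i\,\mathbb E[\Delta_iU_i].$$
The inequality in (F3) is an equality at $t=0$, and $\theta_i>0$. Hence, as $t\downarrow0$,
$$\Theta(U^t)\le\Theta(U)-t\,\mathbb E\langle p,\Delta\rangle+o(t),\qquad p_i=\frac{\xi_i-U_i\cos\theta_i}{\sin\theta_i}.$$
Convexity of $\Phi$ and minimality of $U$ now give
$$\mathbb E\big[\Phi(U')-\Phi(U)-\lambda\langle p,U'-U\rangle\big]\ge0 .$$
Let $U'$ equal a fixed point $c$ on an arbitrary event and equal $U$ elsewhere. Letting $c$ range over a countable dense subset of $K_0$, we find that $\lambda p$ is almost surely a subgradient of $\Phi|_{K_0}$ at $U$.

Define a penalty on $L$ by
$$q_\xi(c)=\lambda\sum_{i=1}^k\Big(\frac{\cot\theta_i}{2}\,c_i^2-\frac{\xi_ic_i}{\sin\theta_i}\Big).$$
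Since $\nabla q_\xi(U)=-\lambda p$, the point $U$ almost surely minimizes $\Phi+q_\xi$. Put
$$w(\omega,\xi)=-\frac1\lambda\min_{c\in K_0}\{\Phi(\omega,c)+q_\xi(c)\}.$$
This function depends on $\xi$ only through $\xi_1,\dots,\xi_k$, and all derivatives below are in these variables.

As a maximum of affine functions with bounded slopes, $w$ is convex and Lipschitz in $\xi$. Wherever it is differentiable, the minimizer is unique and is determined by the gradient. Thus $\partial_iw=U_i/\sin\theta_i$ almost surely. By Fubini's theorem, (1) applies to $q_\xi$ for almost every $\xi$. Together with (2), this gives
$$\mathbb E_\xi\operatorname{Var}_\omega w\le\tau^2/\lambda^2.\tag{4}$$

Let $h=w-\frac12\sum_{i\le k}\xi_i^2\cot\theta_i$. Then $\partial_ih=(U_i-\xi_i\cos\theta_i)/\sin\theta_i$, so (3) yields
$$\mathbb E\nabla h=0,\qquad\mathbb E[\nabla h\,\xi^\top]=0,\qquad\mathbb E|\nabla h|^2=k.\tag{5}$$

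**Step 2: the Hessian.** We show that $\nabla h$ is Lipschitz in $\xi$ and that
$$\mathbb E\|\nabla^2h\|_F^2\le k.\tag{6}$$

First consider an index with $\theta_i=\pi/2$. The derivative $\partial_iw$ is nondecreasing in $\xi_i$, and $\mathbb E[\xi_i\partial_iw]=0$. A bounded nondecreasing function of a Gaussian variable has positive covariance with that variable unless it is almost everywhere constant. So, for almost every $\omega$, $w$ is affine on almost every line in direction $i$. By continuity it is affine on every such line. Since $w$ is Lipschitz, the slopes on these lines agree.

Let $I=\{i\le k:\theta_i<\pi/2\}$, and let $w_I$ be $w$ with the coordinates outside $I$ set to zero. We have shown that $w$ is the sum of $w_I$ and a linear function of the remaining coordinates. Therefore $\nabla^2h$ vanishes outside the block $I\times I$.

For $i\in I$, put $T_i=1/(\sin\theta_i\cos\theta_i)$. Completing the square gives
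$$w_I-\frac12\sum_{i\in I}T_i\xi_i^2=\max_{c\in K_0}\Big\{-\frac12\sum_{i\in I}\cot\theta_i\Big(c_i-\frac{\xi_i}{\cos\theta_i}\Big)^2-\frac{\Phi(c)}\lambda\Big\}.$$
The expression in braces is jointly concave in $(c,\xi)$, so the right side is concave in $\xi$. Since $w_I$ is also convex, it has a Lipschitz gradient. Its Hessian $W$ is symmetric and satisfies $0\preceq W\preceq T=\operatorname{diag}(T_i)$ almost everywhere. Consequently $WT^{-1}W\preceq W$.

Let $Q=\operatorname{diag}(\cot\theta_i)_{i\in I}$. Then $H=W-Q$ is the $I\times I$ block of $\nabla^2h$. Gaussian integration by parts and (5) give $\mathbb EH=0$. Hence
$$\mathbb E[HT^{-1}H]=\mathbb E[WT^{-1}W]-QT^{-1}Q\preceq Q-QT^{-1}Q=T^{-1}.$$
The last equality is the identity $\cot\theta\,(1-\cos^2\theta)=\sin\theta\cos\theta$.

Multiply the $i$-th diagonal entry by $T_i$ and sum over $i$. This gives
$$\sum_{i,j\in I}\frac{T_i}{T_j}\,\mathbb EH_{ij}^2\le|I| .$$
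Since $H$ is symmetric and $\frac12(T_i/T_j+T_j/T_i)\ge1$, inequality (6) follows.

**Step 3: Hermite expansion.** For fixed $\omega$, write $h=\sum_{n\ge0}h_n$, where $h_n$ is the Hermite component of degree $n$ in $\xi$. For $n\ge1$ put $a_n=\mathbb Eh_n^2$, the expectation being over both $\omega$ and $\xi$. The standard Hermite identities turn (5) and (6) into
$$\sum_{n\ge1}na_n=k,\qquad\sum_{n\ge1}n(n-1)a_n\le k.$$
Subtracting the second relation from twice the first gives
$$k\le\sum_{n\ge1}n(3-n)a_n\le2(a_1+a_2).$$

Let $\bar h=\mathbb E_\omega h$. By the first two identities in (5), the components of $\bar h$ of degrees one and two vanish. So $h$ and $h-\bar h$ have the same components in those degrees. Bessel's inequality and (4) give
$$a_1+a_2\le\mathbb E(h-\bar h)^2=\mathbb E_\xi\operatorname{Var}_\omega w\le\tau^2/\lambda^2 .$$
Hence $k\le2\tau^2/\lambda^2$. $\blacksquare$

### A.3 Integrating over the Penalty Weight

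Let $v(\lambda)=\min_{\mathcal U}J_\lambda$, attained at $U_\lambda$. Choosing measurable near-minimizers from a countable dense subset of $K$ shows that $v(0)=\mathbb E\min_K\Phi$. When $\lambda^2>2\tau^2$, Lemma A.2 forces $U_\lambda$ to be constant, so $v(\lambda)=s$.

By (F1), $v$ is Lipschitz. Also $v(\lambda+\delta)\le v(\lambda)+\delta\,\Theta(U_\lambda)$ for $\delta>0$. Hence, for almost every $\lambda>0$,
$$v'(\lambda)\le\Theta(U_\lambda)\le\frac\pi2\min\Big\{m,\frac{2\tau^2}{\lambda^2}\Big\}.$$
Integrating,
$$s-\mathbb E\min_K\Phi\le\frac\pi2\int_0^\infty\min\Big\{m,\frac{2\tau^2}{\lambda^2}\Big\}\,d\lambda=\pi\tau\sqrt{2m}.\qquad\blacksquare$$

## Appendix B. Remaining Proofs for Section 4

### B.1 Proof of Lemma 4.1

For fixed $y$, the function $F_b(y,\cdot)$ is the lower convex envelope of finitely many points. It is therefore convex, polyhedral and continuous on $K_b$, and its minimum is $d(y,S)^2$.

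By Minkowski's inequality, $y\mapsto(\sum_zp_zd(y,z)^2)^{1/2}$ is 1-Lipschitz for each $p$. So is the minimum over the admissible $p$. Joint continuity follows.

Fix $(X,Y,A)$ and put $a(X)=\mathbb E[A\mid X]-\mathbb EA$. An $S$-valued representation is a family of functions $\kappa_z(X)\ge0$ that sum to one. It is invariant exactly when $\mathbb E[\kappa_z(X)a(X)]=0$ for all $z$.

The set of all such families is convex and weak-* compact in $(L^\infty)^S$. The objective and the constraints are weak-* continuous and linear. The minimax theorem therefore gives
$$\begin{aligned}\operatorname{Price}(Y,A)&\le\min_\kappa\sup_b\ \mathbb E\sum_z\kappa_z(X)\big[d(Y,z)^2+\langle b(z),a(X)\rangle\big]\\&=\sup_b\ \mathbb E\min_{z\in S}\big[d(Y,z)^2+\langle b(z),a(X)\rangle\big].\end{aligned}$$
A minimum is at most any average. So for every $c\in K_b$, the last integrand is at most $F_b(Y,c)+\langle c,a(X)\rangle$. The second term has mean zero. $\blacksquare$

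### B.2 Proof of Lemma 4.2

Write $B^r=\{y:d(y,B)<r\}$. Since $r>\operatorname{sep}(\mu)$, every Borel set $B$ with $\mu(B)\ge1/4$ has $\mu(B^r)>3/4$.

**An expanding subset.** Let $\mathcal F$ be the family of Borel sets $B$ with $\mu(B)\le1/4$ and $\mu(B^r)\le\frac54\mu(B)$. It contains the empty set and is closed under increasing countable unions.

Starting from $B_0=\emptyset$, choose $B_{j+1}\supset B_j$ in $\mathcal F$ with measure within $2^{-j}$ of the supremum over such supersets. The union $B$ belongs to $\mathcal F$, and no superset of $B$ in $\mathcal F$ has larger measure. Put $M=\mathcal Y\setminus B^r$, so that $\mu(M)\ge11/16$. We claim that
$$\nu(T^r)\ge\tfrac54\nu(T)\quad\text{for every Borel }T\subset M\text{ with }\nu(T)\le\tfrac12.\tag{7}$$

Assume $\mu(T)>0$. The sets $B$ and $T$ are disjoint, and $\mu((B\cup T)^r)=\mu(B^r)+\mu(T^r\cap M)$. There are two cases.

- If $\mu(B\cup T)\le1/4$, maximality gives $\mu((B\cup T)^r)>\frac54(\mu(B)+\mu(T))$. Subtracting $\mu(B^r)\le\frac54\mu(B)$ proves (7).
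- Otherwise $\mu(M\setminus T^r)<\frac14\le\frac4{11}\mu(M)$. Then $\nu(T^r)>\frac7{11}>\frac58\ge\frac54\nu(T)$.

**The variance bound.** Subtract a $\nu$-median from $f$. Clipping $f$ to $[-R,R]$ preserves the hypothesis. By monotone convergence, it suffices to bound $\mathbb E_\nu f^2$ for bounded $f$. Let $\rho=\sqrt{5/4}$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

For $t>0$, the hypothesis gives two inclusions between subsets of $M$:
$$\{f_+>t\}^r\cap M\subset\{f_++D>t\},\qquad\{f_--D>t\}^r\cap M\subset\{f_->t\}.$$
Both sets being enlarged have $\nu$-measure at most $1/2$. Apply (7) and integrate against $2t\,dt$. This yields
$$\rho\|f_+\|\le\|f_+\|+\|D\|,\qquad\rho\big(\|f_-\|-\|D\|\big)\le\|f_-\| .$$
Therefore $\|f\|^2\le\dfrac{1+\rho^2}{(\rho-1)^2}\|D\|^2\le162\|D\|^2$. $\blacksquare$

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.1

We have
$$\mathbb E\,d(Y,Z)^2\ge\mathbb E|A-f(Z)|^2\ge\mathbb E\big|A-\mathbb E[A\mid Z]\big|^2 .$$
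The law of total variance gives the first claim. Its case $m=1$ gives $\sigma^2\le\mathcal E_1$.

Suppose $B$ and $T$ have measure at least $1/4$ and are at distance $\delta$. Let $f=d(\cdot,B)$ and $t=\mathbb E_\mu f$. Then $\operatorname{Var}_\mu f\ge\frac14\big(t^2+(\delta-t)_+^2\big)\ge\delta^2/8$. $\blacksquare$

### C.2 Proof of Theorem 3.1

Fix $r>\operatorname{sep}(\mu)$ and $\varepsilon>0$, and take $M$ and $\nu$ from Lemma 4.2. By separability and dominated convergence, some finite set $S$ has $\mathbb E_\mu d(\cdot,S)^2\le\varepsilon$. Fix $b:S\to\mathbb R^m$ and write $F=F_b$.

We apply Theorem 4.1 to $\Phi=F(y,\cdot)$ with $y\sim\nu$. The integrability assumption holds because $0\le F(y,c)\le\max_{z\in S}d(y,z)^2$.

Let $q$ be a penalty with an almost surely unique minimizer $c_q(y)$, and put $g(y)=\min_c\{F(y,c)+q(c)\}$. If $d(y,y')<r$, using $c_q(y)$ as a competitor at $y'$ gives
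$$g(y')-g(y)\le D(y):=2r\sqrt{F(y,c_q(y))}+r^2 .$$
Set $D=\infty$ on the exceptional null set. Since $D^2\le8r^2F(\cdot,c_q)+2r^4$ almost surely, Lemma 4.2 gives (1) with $\alpha=1296r^2$ and $\beta=324r^4$.

Let $s=\min_c\mathbb E_\nu F(\cdot,c)$, attained at $c^*$. Since $\mathbb E_\nu\min_cF\le2\varepsilon$, Theorem 4.1 gives
$$s\le2\varepsilon+\pi\sqrt{2m\alpha s}+\pi\sqrt{2m\beta}\le2\varepsilon+\frac s2+\pi^2m\alpha+\pi\sqrt{2m\beta}.$$
Hence $2s\le8\varepsilon+Cmr^2$.

We now return to $\mu$. The function $f=\sqrt{F(\cdot,c^*)}$ is 1-Lipschitz, so $\operatorname{Var}_\mu f\le\sigma^2$. Since $\mu(M)\ge1/2$,
$$|\mathbb E_\nu f-\mathbb E_\mu f|=\frac{|\operatorname{Cov}_\mu(f,\mathbf 1_M)|}{\mu(M)}\le\sigma\sqrt{\frac{1-\mu(M)}{\mu(M)}}\le\sigma .$$
Consequently
$$\mathbb E_\mu F(\cdot,c^*)\le\sigma^2+(\sqrt s+\sigma)^2\le3\sigma^2+8\varepsilon+Cmr^2 .$$

This bound does not depend on $b$, so by Lemma 4.1 it also bounds $\mathcal E_m$. Letting $\varepsilon\downarrow0$ and $r\downarrow\operatorname{sep}(\mu)$ gives the first inequality of the theorem. The second follows from Lemma 3.1. $\blacksquare$

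### C.3 Proof of Theorem 3.2

**Upper bound.** Assume $C_P<\infty$. Take $S$, $F$, $q$ and $g$ as in Appendix C.2, now with $y\sim\mu$. Let $c$ and $c'$ be minimizers at $y$ and $y'$, and put $\delta=d(y,y')$. Then
$$-2\delta\sqrt{F(y,c')}\le g(y')-g(y)\le2\delta\sqrt{F(y,c)}+\delta^2 .$$
Thus $g$ is locally Lipschitz. If the minimizer at $y$ is unique, compactness and continuity imply that $c'\to c$ as $y'\to y$. Hence $|\nabla g|^2\le4F(\cdot,c_q)$ almost surely, and (1) holds with $\alpha=4C_P$ and $\beta=0$.

For $s=\min_c\mathbb E_\mu F(\cdot,c)$, Theorem 4.1 gives $s\le\varepsilon+\pi\sqrt{8mC_Ps}$. Therefore $\sqrt s\le\sqrt\varepsilon+\pi\sqrt{8mC_P}$. Apply Lemma 4.1 and let $\varepsilon\downarrow0$. The upper bound for products follows from the tensorization identity $C_P(\mu^{\otimes N})=C_P(\mu)$.

**Lower bound.** We test with normalized sums, as in Gozlan et al. (2015). Let $\Gamma=\sup_N\mathcal E_1(\mu^{\otimes N})$. We first show that $\Gamma\ge C_P$, and may assume $\Gamma<\infty$. Since $\mu$ has a density, it suffices to verify the Poincaré inequality for $\phi\in C_c^\infty(\mathbb R^n)$.

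Let $X=Y\sim\mu^{\otimes N}$ and
$$f(y)=N^{-1/2}\sum_{i=1}^N\big(\phi(y_i)-\mathbb E_\mu\phi\big).$$
Obtain $A$ by clipping $f(Y)$ to $[-N^{1/4},N^{1/4}]$ and then centering. The fourth moments of $f(Y)$ are bounded uniformly in $N$, and $|\nabla f(Y)|^2\to\mathbb E_\mu|\nabla\phi|^2$ in $L^2$. Hence
$$\mathbb E[Af(Y)]\to\operatorname{Var}_\mu\phi,\qquad\mathbb E\big[A^2|\nabla f(Y)|^2\big]\to\operatorname{Var}_\mu\phi\cdot\mathbb E_\mu|\nabla\phi|^2 .$$

Choose an invariant $Z$ with $\mathbb E|Y-Z|^2\le\Gamma+1/N$. Then $\mathbb E[Af(Z)]=0$. The Hessian of $f$ has operator norm $O(N^{-1/2})$, and $|A|\le2N^{1/4}$. Taylor's theorem gives
$$\mathbb E[Af(Y)]=\mathbb E\big[A(f(Y)-f(Z))\big]\le\Big(\mathbb E\big[A^2|\nabla f(Y)|^2\big]\,(\Gamma+1/N)\Big)^{1/2}+O(N^{-1/4}).$$
Letting $N\to\infty$ yields $\operatorname{Var}_\mu\phi\le\Gamma\,\mathbb E_\mu|\nabla\phi|^2$.

Finally, take $m$ independent copies of a one-attribute instance. Each block of an invariant representation is itself an invariant representation for the corresponding copy, with the other copies acting as independent randomness. Hence $\mathcal E_m(\mu^{\otimes mN})\ge m\,\mathcal E_1(\mu^{\otimes N})$. Taking the supremum over $N$ completes the proof. $\blacksquare$

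### C.4 Proof of Corollary 3.1

Let $P$ be the projection onto the top $m$ covariance eigenvectors. Lemma 3.1 with $A=PY$ gives the lower bound.

For the upper bound, the vector $Y'=(I-P)Y$ is log-concave, and its covariance has operator norm at most $\Lambda_m/m$. Unless it is constant, it is the image of an isotropic log-concave vector under an affine map with Lipschitz constant at most $\sqrt{\Lambda_m/m}$. By the KLS theorem, its Poincaré constant is at most $C\Lambda_m/m$.

Theorem 3.2 now gives an invariant $Z'$ in the range of $I-P$ with $\mathbb E|Y'-Z'|^2\le8\pi^2C\Lambda_m+\varepsilon$. The representation $Z=P\,\mathbb EY+Z'$ is invariant and has error at most $(1+8\pi^2C)\Lambda_m+\varepsilon$.

Now output $Y$ with probability $t$ and $Z$ otherwise. This multiplies the error by $1-t$. Even if the coin is revealed, the leakage is $t\operatorname{Var}\mathbb E[A\mid Y]\le t\operatorname{Var}(A)$. Let $\varepsilon\downarrow0$. $\blacksquare$

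### C.5 Proof of Proposition 3.1

(a) The standard Gaussian has $C_P=1$, so $\mathcal E_1\le8\pi^2$. Lemma 3.1 with $A=(Y_1,\dots,Y_m)$ gives $\mathcal E_m\ge m$.

For the last claim, let $\Pr(G=j\mid X)=(1+\tanh X_j)/(2m)$ for $1\le j\le m$, and give the remaining mass to $G=0$. If $Z$ is independent of $G$, then $\mathbb E[\tanh X_j\mid Z]=0$ for all $j\le m$. By Lemma 3.1, the error is at least $m\operatorname{Var}(\tanh X_1)$.

(b) Let $Y^{(i)}$ be $Y$ with bit $i$ flipped. For a Euclidean-valued 1-Lipschitz map $f$, the Efron–Stein inequality gives
$$\operatorname{Var}f(Y)\le\frac14\sum_{i=1}^n\mathbb E\big|f(Y)-f(Y^{(i)})\big|^2\le\frac n4 .$$
In particular $\sigma^2\le n/4$. Lemma 3.1 and Theorem 3.1 then give $\mathcal E_m\le Cmn$.

For the lower bound, choose $m$ disjoint blocks of $\lfloor n/m\rfloor$ coordinates. Let $f_j(y)$ be the sum of the bits in block $j$, and put $A_j=f_j(Y)$. If $Z$ is invariant, the triangle inequality and Jensen's inequality give
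$$\mathbb E|A_j-\mathbb EA_j|=\mathbb E\big|A_j-\mathbb E[A_j\mid Z]\big|\le2\,\mathbb E|A_j-f_j(Z)| .$$
By Khintchine's inequality, the left side is at least a universal constant times $\sqrt{n/m}$. Since $d(Y,Z)\ge\sum_j|A_j-f_j(Z)|$, we conclude that
$$\mathbb E\,d(Y,Z)^2\ge\big(\mathbb E\,d(Y,Z)\big)^2\ge c_0mn.\qquad\blacksquare$$
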